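# Exact Termination and Better-Than-Linear Convergence of the Affine Subspace Method on a Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**—The affine subspace method (Wolfe's algorithm) is studied on a simplex of diameter $D$ and width $W$. Each entering vertex is assumed to violate the optimality conditions by at least a fraction $\theta$ of the largest violation; $\theta=1$ is the standard rule. From any suitable initial basis, the method is shown to find the exact minimum-norm point in at most $K=8\pi D^2/(\theta W)^2$ iterations, with no logarithmic or dimensional factor. Any $k$ consecutive iterations multiply the error by at most $(K-k)/(K+k)$. For every $\theta$, the iteration bound is attained up to an absolute constant by runs on simplices whose dimension is logarithmic in $K$.

**Keywords:** projection, minimum-norm element, simplex, Wolfe's algorithm, width, finite termination.

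## 1. INTRODUCTION

Finding the point of a simplex nearest to the origin is a basic projection problem, and linear programming reduces to it in strongly polynomial time [1]. The affine subspace method (ASM) of [2] solves it by projecting the origin onto the affine hulls of a sequence of faces. This is Wolfe's algorithm [3] with a free choice of the entering vertex.

The main theorem of [2] states that ASM is finite and that every iteration multiplies the error by at most some $\rho<1$. The ratio $\rho$ is not expressed in terms of the data, and the number of iterations is bounded only by the number of faces. The convergence is described there as better than linear, but the gain is not quantified.

More is known for the standard rule, which selects the most violated vertex. A sublinear estimate was obtained in [4]. Lacoste-Julien and Jaggi [5] proved linear convergence on polytopes in terms of the pyramidal width. On a simplex of diameter $D$ and width $W$, their result gives relative accuracy $\varepsilon$ in
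$$O\big((D/W)^2\log(1/\varepsilon)\big)$$
iterations. For the closely related Lawson–Hanson algorithm, Fujishige, Kitahara, and Végh [6] bounded the number of iterations until exact termination. They combine a linear rate with the identification of one variable at a time, which costs a factor of the number of variables times a logarithm. No bound polynomial in the dimension alone is possible for Wolfe's algorithm, either with the least-norm rule [1] or, by the result of Disser and Mosis [7], with the standard rule.

Here we show that, on a simplex, the factor $\log(1/\varepsilon)$ can be removed with nothing put in its place. With the standard rule, ASM finds the exact solution in at most $8\pi(D/W)^2$ iterations. Over this many iterations, the estimate of [5] guarantees only a constant-factor reduction of the error. Our bound follows from a global error estimate that vanishes at a finite iteration, and it extends to rules that select an approximately most violated vertex (Theorem 1). We also show that the bound is sharp in order and that some restriction on the rule is necessary (Theorem 2). The results assume affinely independent vertices and exact arithmetic. They do not give polynomial running time, since $D/W$ can be exponential in the input length.

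Several earlier ideas are used. Estimating progress through the part of the solution missing from the current basis, and charging iterations to the coefficients of the solution according to their size, come from the analysis of greedy sparse approximation [8, 9]. The width enters through the little Grothendieck theorem [10]. Our examples are penalized and weighted versions of the Klee–Minty cube of Kitahara and Mizuno [11]. A general penalty reduction from the simplex method to Wolfe's algorithm is given in [7]; what is new in our examples is the optimal order of $D/W$.

## 2. BASIC CONCEPTS AND NOTATIONS

Let $x^i$, $i\in\mathcal N=\{1,\dots,N\}$, $N\ge2$, be affinely independent points of a Euclidean space, and let $X=\operatorname{co}\{x^i,\ i\in\mathcal N\}$. We consider the problem
$$\min_{z\in X}\|z\|^2=\|z^*\|^2,\qquad z^*\in X.$$
The number $\langle z,z-x^i\rangle$ is called the *violation* of the vertex $x^i$ at $z$. A point $z\in X$ equals $z^*$ if and only if no violation at $z$ is positive.

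Let $L$ be the linear space parallel to $\operatorname{aff}X$.

**Definition 1.** The *diameter* and the *width* of $X$ are
$$D=\max_{i,j}\|x^i-x^j\|,\qquad W=\min_{h\in L,\ \|h\|=1}\ \max_{i,j}\,\langle h,x^i-x^j\rangle .$$

Clearly, $0<W\le D$. The width is the inradius of $X-X$, whose relative boundary consists of the differences of points in complementary faces. Hence $W$ is the least distance between complementary faces, which by [12] is the pyramidal width used in [5].

Denote the barycentric coordinates of $z\in\operatorname{aff}X$ by $\lambda_i(z)$, and put $\operatorname{supp}z=\{i:\lambda_i(z)\ne0\}$. Let $u^i\in L$ be the gradient of $\lambda_i$, so that
$$\lambda_i(z)-\lambda_i(z')=\langle u^i,z-z'\rangle .$$
The scalar product of $\sum_i c_iu^i$ with $x^j-x^l$ equals $c_j-c_l$. Therefore,
$$W\Big\|\sum_{i\in\mathcal N}c_iu^i\Big\|\le\max_i c_i-\min_i c_i,\qquad D\|u^i\|\ge1. \tag{1}$$

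Throughout, $S=\operatorname{supp}z^*$ and $a_i=\lambda_i(z^*)$. The *width relative to the optimal face*, $W_*$, is defined by
$$\frac2{W_*}=\max_{c_i=\pm1}\Big\|\sum_{i\in S}c_iu^i\Big\| .$$
By (1), $W_*\ge W$. Since $\langle z^*,x^i-z^*\rangle=0$ for $i\in S$, we also have
$$\|x^i\|^2-\|z^*\|^2=\|x^i-z^*\|^2\le D^2,\qquad i\in S. \tag{2}$$

For a nonempty $I\subset\mathcal N$, put $X_I=\operatorname{co}\{x^i,\ i\in I\}$, and let $y(I)$ be the minimum-norm point of $\operatorname{aff}X_I$. It is the only point of this affine subspace that satisfies
$$\langle y(I),x^i-x^j\rangle=0,\qquad i,j\in I. \tag{3}$$
In particular, the vertices of $X_I$ have zero violation at $y(I)$.

**Definition 2.** The set $I$ is a *suitable basis* if $y(I)$ lies in the relative interior of $X_I$.

The definition in [2] also admits vertices of zero weight. We discard them, which does not change $y(I)$.

The only external result needed in the proofs of the theorems is the following.

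**Little Grothendieck theorem** (see [10, Section 5]). *For any vectors $h^1,\dots,h^r$ of a real Euclidean space, there are numbers $d_i\ge0$ such that*
$$\Big\|\sum_i c_ih^i\Big\|^2\le\sum_i d_ic_i^2\quad\text{for all }c\in\mathbb R^r,\qquad \sum_i d_i\le\frac\pi2\max_{c_i=\pm1}\Big\|\sum_i c_ih^i\Big\|^2 .$$

## 3. THE AFFINE SUBSPACE METHOD

Fix $\theta\in(0,1]$.

**Initialization.** Choose a suitable basis $I_0$, and set $z^0=y(I_0)$ and $k=0$.

**Step 1.** *Optimality test.* Let $G_k=\max_i\langle z^k,z^k-x^i\rangle$. If $G_k=0$, halt.

**Step 2.** *Choice of the entering vertex.* Choose any $i_k$ such that
$$g_k:=\langle z^k,z^k-x^{i_k}\rangle\ge\theta G_k. \tag{4}$$
Set $J_0=I_k\cup\{i_k\}$, $v^0=z^k$, and $s=0$.

**Step 3.** *Inner iteration.* Compute $y^s=y(J_s)$.

(a) If $y^s\in X_{J_s}$, set $z^{k+1}=y^s$ and $I_{k+1}=\operatorname{supp}y^s$. Increase $k$ by one and go to Step 1.

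(b) Otherwise, let $v^{s+1}$ be the last point of the segment $[v^s,y^s]$ that lies in $X_{J_s}$, and set $J_{s+1}=\operatorname{supp}v^{s+1}$. Increase $s$ by one and repeat Step 3.

An *iteration* is the passage from $z^k$ to $z^{k+1}$. It is finite because $J_{s+1}$ is a proper subset of $J_s$, and it ends at a suitable basis.

We recall why the entering vertex is never deleted during its own iteration. By (3), every $y\in\operatorname{aff}X_{J_0}$ satisfies
$$\langle z^k,z^k-y\rangle=\lambda_{i_k}(y)\,g_k .$$
Thus $\|y\|<\|z^k\|$ implies $\lambda_{i_k}(y)>0$. This applies to $y^0$, since $g_k>0$. The weights of $z^k$ on $I_k$ are positive, so the first link of the polygonal path $v^0,v^1,\dots,z^{k+1}$ has positive length. The norm strictly decreases along the path. Consequently, $i_k\in J_s$ for all $s$, and $\|z^{k+1}\|<\|z^k\|$.

No basis can therefore recur, and the method halts at $z^*$ after some number $\bar k$ of iterations. This argument uses only $g_k>0$. Hence a run with arbitrary violated vertices, as allowed in [2], satisfies (4) for some $\theta>0$.

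## 4. CONVERGENCE OF THE AFFINE SUBSPACE METHOD

Put $\Delta_k=\|z^k\|^2-\|z^*\|^2$ and $\delta_k=\Delta_k-\Delta_{k+1}$. The main result is as follows.

**Theorem 1.** *Let ASM with rule (4) be applied to a simplex $X$, starting from any suitable basis, and let*
$$K=8\pi\Big(\frac{D}{\theta W}\Big)^2 .$$

(i) *The method halts at $z^*$ after $\bar k\le K$ iterations. For all $l\ge0$ and $k\ge1$ with $l+k\le\bar k$,*
$$\frac{\|z^{l+k}\|-\|z^*\|}{\|z^{l}\|-\|z^*\|}\ \le\ \sqrt{\frac{\Delta_{l+k}}{\Delta_l}}\ \le\ \frac{K-k}{K+k}. \tag{5}$$

(ii) *If $\Delta_0\le D^2$, and in particular if $z^0$ is a vertex of least norm, then* (i) *holds with $W$ replaced by $W_*$.*

(iii) *Every iteration, including those that delete vertices, satisfies*
$$\Delta_{k+1}\le(1-\theta^2W^2/D^2)\,\Delta_k .$$

For $k<K$, the right-hand side of (5) equals $\exp(-2\operatorname{artanh}(k/K))$. Its successive ratios decrease, and it vanishes at $k=K$. In this sense, (5) is a global better-than-linear estimate. Part (iii) is a sharpened form, for simplices, of the linear estimate in [5].

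The proof uses three lemmas. The first shows that, however many vertices are deleted, an iteration achieves the decrease usually guaranteed for a line search toward the entering vertex.

**Lemma 1.** *If $g_k\le D^2$, then $\delta_k\ge g_k^2/D^2$. If $g_k>D^2$, then $z^{k+1}=x^{i_k}$ and $\delta_k\ge2g_k-D^2$.*

**Proof.** Write $z=z^k$, $z'=z^{k+1}$, $i=i_k$, and $g=g_k$. If $J_s\ne\{i\}$, then $J_s$ contains both $i$ and some $j\in I_k$. By (3), $\langle z,x^j-x^i\rangle=g$ and $\langle y^s,x^j-x^i\rangle=0$. Hence
$$\|z-y^s\|\ge g/D\qquad\text{whenever }J_s\ne\{i\}. \tag{6}$$

Parametrize the path $v^0,v^1,\dots,z'$ by arc length as $v(t)$, $0\le t\le\ell$. On a link of positive length directed toward $y^s$, we have $J_s\neq\{i\}$ and
$$\|v(t)\|^2=\|y^s\|^2+\|v(t)-y^s\|^2 .$$
Since $\|v(t)-z\|\le t$, inequality (6) gives
$$-\frac{d}{dt}\|v(t)\|^2=2\|v(t)-y^s\|\ge2\max\{g/D-t,\,0\}.$$
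Integrating, we find that $\delta_k\ge g^2/D^2$ whenever $\ell\ge g/D$.

If $z'\ne x^i$, then (6) at the last inner iteration yields $g/D\le\|z-z'\|\le\min\{\ell,D\}$. Thus $g\le D^2$ and $\delta_k\ge g^2/D^2$.

If $z'=x^i$, then $\delta_k=2g-\|z-x^i\|^2\ge2g-D^2$. It remains to consider $z'=x^i$ with $g\le D^2$ and $\ell<g/D$. In this case, $\|z-x^i\|^2\le D\ell<g$, so $\delta_k>g\ge g^2/D^2$. ∎

Next, we bound the error by a sum of separate contributions from the vertices of the optimal face. Apply the little Grothendieck theorem to $u^i$, $i\in\mathcal N$. In view of (1), it gives weights satisfying
$$\Big\|\sum_i c_iu^i\Big\|^2\le\sum_i d_ic_i^2,\qquad\sum_{i\in\mathcal N}d_i\le\frac{2\pi}{W^2},\qquad d_i\ge\|u^i\|^2\ge\frac1{D^2}. \tag{7}$$
With $t_+=\max\{t,0\}$, define
$$\Phi(\gamma)=\sum_{i\in S}\big(2a_i\gamma-a_i^2/d_i\big)_+ . \tag{8}$$

**Lemma 2.** *For every $k\le\bar k$, we have $\Delta_k\le\Phi(G_k)$.*

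**Proof.** Let $M=S\setminus I_k$. The vertices of the current basis have zero violation, so
$$\Delta_k=2\langle z^k,z^k-z^*\rangle-\|z^k-z^*\|^2\le2G_k\sum_{i\in M}a_i-\|z^k-z^*\|^2 . \tag{9}$$
For $i\in M$, we have $a_i=\langle u^i,z^*-z^k\rangle$. Put $Q=\sum_{i\in M}a_i^2/d_i$. By the first inequality in (7),
$$Q=\Big\langle\sum_{i\in M}\frac{a_i}{d_i}u^i,\ z^*-z^k\Big\rangle\le\sqrt Q\,\|z^k-z^*\| .$$
Thus $\|z^k-z^*\|^2\ge Q$, and (9) gives
$$\Delta_k\le\sum_{i\in M}(2a_iG_k-a_i^2/d_i)\le\Phi(G_k).\qquad∎$$

The third lemma concerns numerical sequences. Its conclusion does not involve the coefficients $a_i$, which is why small weights in $z^*$ cannot delay termination.

**Lemma 3.** *Let $\Psi(\gamma)=\sum_{i=1}^r(2a_i\gamma-a_i^2/d_i)_+$ with arbitrary $a_i,d_i>0$, and let $B>0$. Suppose that numbers $t_0>t_1>\dots>t_k\ge0$, $k\ge1$, satisfy*
$$t_j\le\Psi\Big(\sqrt{B(t_j-t_{j+1})}\Big),\qquad 0\le j<k .$$
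*Then*
$$k\le4B\Big(\sum_{i=1}^r d_i\Big)\frac{\sqrt{t_0}-\sqrt{t_k}}{\sqrt{t_0}+\sqrt{t_k}} .$$

**Proof.** Put $b_i=a_i/(2d_i)$ and $b=\min_i b_i>0$. The function $\Psi$ vanishes on $[0,b]$ and is a convex increasing bijection of $[b,\infty)$ onto $[0,\infty)$. Its inverse $\varphi$ is concave and strictly increasing, with $\varphi(0)=b$. The substitution $t=\Psi(\gamma)$ gives
$$\int_0^\infty\frac{dt}{\varphi(t)^2}=\sum_i2a_i\int_{b_i}^\infty\frac{d\gamma}{\gamma^2}=4\sum_id_i . \tag{10}$$
By assumption, $\varphi(t_j)^2\le B(t_j-t_{j+1})$. Since $\varphi$ is increasing, the integral of $\varphi^{-2}$ over $[t_{j+1},t_j]$ is at least $1/B$. Therefore,
$$k\le B\int_{t_k}^{t_0}\frac{dt}{\varphi(t)^2}. \tag{11}$$

Let $\chi$ be the affine function that agrees with $\varphi$ at $t_k$ and $t_0$. By concavity, $\chi\le\varphi$ on $[t_k,t_0]$, and $\chi\ge\varphi$ on the rest of $[0,\infty)$. In particular, $\chi(0)>0$, so $\chi(t)$ is a positive multiple of $t+c$ for some $c>0$.

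Replacing $\varphi$ by $\chi$ does not decrease the integral over $[t_k,t_0]$ and does not increase the integral over its complement. Hence
$$\frac{\int_{t_k}^{t_0}\varphi^{-2}dt}{\int_0^\infty\varphi^{-2}dt}\le\frac{\int_{t_k}^{t_0}\chi^{-2}dt}{\int_0^\infty\chi^{-2}dt}=\frac{c\,(t_0-t_k)}{(t_0+c)(t_k+c)}\le\frac{t_0-t_k}{(\sqrt{t_0}+\sqrt{t_k})^2}.$$
The last step uses $c^2+t_0t_k\ge2c\sqrt{t_0t_k}$. Together with (10) and (11), this proves the lemma. ∎

**Proof of Theorem 1.** (i) Put $B=D^2/\theta^2$ and $\gamma_j=\sqrt{B\delta_j}$. Call iteration $j$ *long* if $g_j>D^2$. If iteration $j$ is not long, Lemma 1 and (4) give $\gamma_j\ge g_j/\theta\ge G_j$. By Lemma 2,
$$\Delta_j\le\Phi(\gamma_j). \tag{12}$$

Now let iteration $j$ be long. Then $\delta_j\ge2g_j-D^2>D^2$, so
$$G_j\le\frac{\delta_j+D^2}{2\theta},\qquad\gamma_j\ge\frac{D^2}{\theta},\qquad G_j\le\gamma_j+\frac{\delta_j}{2\theta}.$$
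The function $\Phi$ is nondecreasing, with slope at most $2\sum_{i\in S}a_i=2$. Consequently,
$$\Delta_j\le\Phi(G_j)\le\Phi(\gamma_j)+\delta_j/\theta\le\Phi(\gamma_j)+\gamma_j^2/D^2 . \tag{13}$$
For each long iteration $j$, add to the sum (8) one term of the same form with $a=\gamma_j/D^2$ and $d=1/D^2$. At $\gamma=\gamma_j$, this term equals $\gamma_j^2/D^2$. By (12) and (13), the resulting function $\Psi$ satisfies
$$\Delta_j\le\Psi(\gamma_j)\qquad\text{for all }j<\bar k .$$

There are at most $N-|S|$ long iterations. To see this, assign to the first of them a vertex of largest norm in its starting basis. Assign to each later one the vertex at which the preceding long iteration ended (Lemma 1). The assigned vertices have strictly decreasing norms, so they are distinct. The vertex assigned to iteration $j$ has norm at least $\|z^j\|$, while $\Delta_j\ge\delta_j>D^2$. By (2), its index is not in $S$.

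It follows from (7) that the sum of the weights $d$ in $\Psi$ is at most
$$\sum_{i\in S}d_i+\frac{N-|S|}{D^2}\le\sum_{i\in\mathcal N}d_i\le\frac{2\pi}{W^2}.$$
Applying Lemma 3 to $\Delta_l,\dots,\Delta_{l+k}$, we obtain
$$k\le K\,\frac{\sqrt{\Delta_l}-\sqrt{\Delta_{l+k}}}{\sqrt{\Delta_l}+\sqrt{\Delta_{l+k}}}.$$
This gives $\bar k\le K$ and the second inequality in (5). For the first, put $e_j=\|z^j\|-\|z^*\|$. Since $e_{l+k}\le e_l$,
$$\frac{\Delta_{l+k}}{\Delta_l}=\frac{e_{l+k}}{e_l}\cdot\frac{e_{l+k}+2\|z^*\|}{e_l+2\|z^*\|}\ge\Big(\frac{e_{l+k}}{e_l}\Big)^2 .$$

(ii) A start at a vertex of least norm gives $\Delta_0\le D^2$ by (2). If $\Delta_0\le D^2$, there are no long iterations. Apply the little Grothendieck theorem only to $u^i$, $i\in S$. This gives positive weights with $\sum_{i\in S}d_i\le2\pi/W_*^2$. Lemma 2 uses no other weights, so the preceding argument applies with $\Psi=\Phi$.

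(iii) Let $M=S\setminus I_k$ and $\nu=\sum_{i\in M}a_i\le1$. By (1),
$$\nu=\Big\langle\sum_{i\in M}u^i,\ z^*-z^k\Big\rangle\le\frac{\|z^k-z^*\|}{W}.$$
Thus (9) yields
$$\Delta_k\le2G_k\nu-W^2\nu^2\le G_k^2/W^2 . \tag{14}$$
In both cases of Lemma 1, $\delta_k\ge2\tau g_k-\tau^2D^2$ for all $\tau\in[0,1]$. Taking $\tau=\theta\nu W^2/D^2$, we obtain
$$\delta_k\ge\frac{\theta^2W^2}{D^2}\,(2G_k\nu-W^2\nu^2)\ge\frac{\theta^2W^2}{D^2}\,\Delta_k .\qquad∎$$

**Remark 1.** Each iteration inserts one vertex, and each execution of Step 3(b) deletes at least one. Hence Step 3 computes fewer than $2K+|I_0|$ affine projections in the whole run.

**Remark 2.** To compare with [6], consider $\min_{p\ge0}\|Ap-b\|$, where $A$ is an $n\times q$ matrix with independent columns $A^i$ and least singular value $\sigma$. Take the simplex with vertices $x^0=-\varepsilon b$ and $x^0+A^i$. For every $J\ni0$, the weights of the other vertices in $y(J)$ are $O(\varepsilon)$. Thus, for small $\varepsilon>0$, ASM with $\theta=1$ started at $x^0$ never deletes $x^0$ and reproduces the Lawson–Hanson algorithm.

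Here $D\le2\|A\|$ and $W\ge\sigma/\sqrt q$. Also, $1/\sigma\le n\kappa$ by [6, Lemma 2.3], where $\kappa$ is the circuit imbalance measure of $(A\mid -I)$. Theorem 1 therefore gives $O(qn^2\kappa^2\|A\|^2)$ iterations. This is smaller by a factor of $q\log(q+\kappa)$ than the bound of [6, Theorem 4.1], which, however, also covers dependent columns.

## 5. WORST-CASE EXAMPLES

The simplex spanned by the coordinate vectors of $\mathbb R^N$ has $D^2=2$ and $W^2\ge4/N$. Started at a vertex, ASM needs $N-1$ iterations to reach its center. Hence the constant $8\pi$ cannot be replaced by a number smaller than $2$.

This example leaves open whether a better dependence on $D/W$ or $\theta$ could be obtained at the price of a polynomial factor in $N$. The next theorem excludes this.

**Theorem 2.** *For every integer $m\ge1$ and every $\theta\in(0,1]$, there is a simplex in $\mathbb R^{2m}$ with $2m+1$ vertices and*
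$$(D/W)^2\le C\,(m^3+\theta^22^m),\qquad C=2\cdot10^5, \tag{15}$$
*on which ASM, started from a certain suitable basis, has a run that obeys (4) and takes exactly $\bar k=2^m-1$ iterations. Along this run, with $K$ as in Theorem 1,*
$$\Delta_k\ge2\pi\,\frac{\bar k-k}{K}\,\Delta_0,\qquad 0\le k\le\bar k. \tag{16}$$
*For $\theta=1$, it is the only run from that basis.*

For every $\theta$, the inequality $\theta^22^m\ge m^3$ holds for all large $m$. Then
$$\frac{K}{32\pi C}\le\bar k\le K,$$
the dimension is $O(\log K)$, and by (16) a fixed fraction of $\Delta_0$ remains halfway through the run.

For $\theta=2^{-m/2}$, the run is exponentially long although $D/W=O(m^{3/2})$. Thus, if the entering vertex is chosen without restriction, no bound polynomial in $N$ and $D/W$ exists.

**Proof.** *Construction.* For $j=1,\dots,m$, put
$$r_j=\min\Big\{\frac1\theta,\ \sqrt{1+\frac{2^j}{m}}\Big\},\qquad\eta_j=\frac1{10m}+\frac1{30}\Big(\frac23\Big)^{m-j}.$$
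Then
$$1\le r_1\le\dots\le r_m\le1/\theta,\qquad\sum_j2^{-j}r_j^2\le2,\qquad\sum_j\eta_j\le\frac15 . \tag{17}$$
Set $\alpha_1=0$ and $\alpha_{j+1}=(1+2\eta_j)r_j/r_{j+1}$ for $j<m$. Starting from $T_0=0$, define
$$\beta_j=\alpha_jT_{j-1}+3r_j,\qquad T_j=2\beta_j,\qquad\mu_j=\eta_jr_j/T_j .$$
Note that $\alpha_j\le7/5$, $T_j\ge6r_j$, and $\mu_j\le1/30$.

For $p=(p_j^+,p_j^-)_{j=1}^m\in\mathbb R^{2m}$, write
$$s_j=p_j^++p_j^-,\qquad t_j=p_j^+-p_j^-,\qquad\xi_j=\frac{s_j+\alpha_jt_{j-1}-\beta_j}{r_j},$$
with the conventions $t_0=0$ and $\xi_{m+1}=-1$. Define an affine map of $\mathbb R^{2m}$ by
$$F(p)=\Big(r_1\xi_1,\dots,r_m\xi_m,\ \sqrt{\mu_1}\,t_1,\dots,\sqrt{\mu_{m-1}}\,t_{m-1},\ \sqrt{\mu_m}\,t_m-\frac{(1+2\eta_m)r_m}{\sqrt{\mu_m}}\Big).$$
It is a bijection, since $F(p)$ determines first the $t_j$ and then the $s_j$. In terms of the coordinate vectors $e^j$, the columns of its linear part are
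$$b^{j,\pm}=e^j\pm\big(\alpha_{j+1}e^{j+1}+\sqrt{\mu_j}\,e^{m+j}\big),$$
where the term with $\alpha_{j+1}$ is absent for $j=m$.

Let $\varepsilon=1/\sum_jT_j$. The required simplex has the vertices
$$x^0=\varepsilon F(0),\qquad x^{j,\pm}=x^0+b^{j,\pm}.$$
The point $z=\varepsilon F(p)$ has weight $\varepsilon p_j^\pm$ at $x^{j,\pm}$ and weight $1-\varepsilon\sum_js_j$ at $x^0$. Direct calculation gives
$$\langle z,x^{j,\pm}-x^0\rangle=\varepsilon r_j\Big[\xi_j\pm\Big((1+2\eta_j)\xi_{j+1}+\eta_j\frac{t_j}{T_j}\Big)\Big]. \tag{18}$$

For a sign vector $\sigma\in\{\pm1\}^m$, let
$$I(\sigma)=\{0\}\cup\{(j,\sigma_j):1\le j\le m\}.$$
By (3) and (18), for every $J\supset I(\sigma)$ the point $y(J)$ satisfies
$$\xi_j=-\sigma_j\Big((1+2\eta_j)\xi_{j+1}+\eta_j\frac{t_j}{T_j}\Big),\qquad j=1,\dots,m. \tag{19}$$

*An a priori estimate.* We claim that if $p$ satisfies (19) and $|t_j|\le|s_j|$ for all $j$, then
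$$0<s_j<T_j,\qquad 2\ge|\xi_1|>\dots>|\xi_m|>1,\qquad\operatorname{sign}\xi_j=-\sigma_j\operatorname{sign}\xi_{j+1}. \tag{20}$$
Let $R=\max\{1,\max_j|s_j|/T_j\}$. Backward induction in (19) gives
$$|\xi_j|\le R\prod_{l\ge j}(1+3\eta_l)\le R\exp(3/5)\le2R .$$
By the definition of $\xi_j$,
$$|s_j-\beta_j|\le R(\alpha_jT_{j-1}+2r_j)<R\beta_j .$$
Hence $|s_j|<(1+R)\beta_j\le RT_j$ for all $j$, which forces $R=1$. Thus $0<s_j<T_j$ and $|\xi_j|\le2$.

Now $|t_j|\le T_j$. If $|\xi_{j+1}|\ge1$, the outer parenthesis in (19) has the sign of $\xi_{j+1}$ and absolute value at least $(1+\eta_j)|\xi_{j+1}|$. Backward induction from $\xi_{m+1}=-1$ completes the proof of (20).

*One iteration.* At $z=y(I(\sigma))$, we have $|t_j|=|s_j|$, so (20) holds. All weights on $I(\sigma)$, including that of $x^0$, are then positive, and $I(\sigma)$ is suitable. By (18) and (19), the violation of the missing vertex $x^{j,-\sigma_j}$ is
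$$\langle z,x^0-x^{j,-\sigma_j}\rangle=-2\varepsilon r_j\xi_j . \tag{21}$$

Thus $z$ is optimal exactly when $\xi_1,\dots,\xi_m>0$. Otherwise, take the least $j$ with $\xi_j<0$, and let $x^{j,-\sigma_j}$ enter. For $j<l\le m$, relations (17) and (20) give
$$r_j|\xi_j|>|\xi_l|\ge\theta r_l|\xi_l| .$$
So this choice obeys (4), and for $\theta=1$ it is the only admissible one.

The point $y^0=y(J_0)$ satisfies (19). It also has $\xi_j=0$, because (18) vanishes there for both signs. Since equations (19) are affine, they hold on the whole segment $[z,y^0]$. Every point of this segment that lies in the simplex has $p\ge0$ and therefore satisfies (20). It follows that $y^0$ lies outside the simplex.

It also follows that the exit point $v^1$ has positive weights at $x^0$ and at $x^{l,\sigma_l}$ for all $l\ne j$. The entering vertex is retained, as shown in Section 3. Hence exactly the vertex $x^{j,\sigma_j}$ is deleted, and $J_1=I(\sigma')$, where $\sigma'$ differs from $\sigma$ only in position $j$. This basis is suitable, so the iteration ends there.

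*The number of iterations.* Associate with $I(\sigma)$ the integer
$$\sum_{l\le m:\ \xi_l>0}2^{l-1}.$$
By (20), reversing $\sigma_j$ reverses the signs of $\xi_1,\dots,\xi_j$ and no others. Since $j$ is the least index with $\xi_j<0$, each iteration increases this integer by one. It equals $0$ for $\sigma=(-1,\dots,-1)$ and $2^m-1$ at the optimum. The run from $I(-1,\dots,-1)$ therefore has exactly $2^m-1$ iterations.

*Diameter and width.* Since $1\le\|b^{j,\pm}\|^2\le1+49/25+1/30<3$, we have $1\le D^2\le12$.

Let $h$ be a unit direction of least width divided by $W$. Then $|\langle h,b^{j,\pm}\rangle|\le1$. Taking half-sums gives $|h_j|\le1$ for $j\le m$. Taking half-differences then gives $\sqrt{\mu_j}\,|h_{m+j}|\le12/5$. Therefore,
$$W^{-2}=\|h\|^2\le m+6\sum_j\mu_j^{-1}.$$

The numbers $V_j=2^{-j}r_jT_j$ satisfy
$$V_1=3r_1^2,\qquad V_j=(1+2\eta_{j-1})V_{j-1}+6\cdot2^{-j}r_j^2\quad(j\ge2).$$
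By (17), $V_j\le12\exp(2/5)\le18$. Since $2^j/r_j^2\le m+\theta^22^j$, we obtain
$$\frac1{\mu_j}=\frac{2^jV_j}{\eta_jr_j^2}\le\frac{18\,(m+\theta^22^j)}{\eta_j}\le18\Big(10m^2+30\,\theta^22^m\Big(\frac34\Big)^{m-j}\Big).$$
Summing over $j$ yields $W^{-2}\le13000\,(m^3+\theta^22^m)$, which proves (15).

*The remaining error.* By (20) and (21), we have $g_k\ge2\varepsilon$ for $k<\bar k$, and $G_k\le4\varepsilon r_m\le4\varepsilon/\theta$. Also,
$$g_k\le4\varepsilon r_m\le4r_m/T_m<1\le D^2 .$$
Lemma 1 thus gives $\delta_k\ge4\varepsilon^2/D^2$ at every iteration, so $\Delta_k\ge4\varepsilon^2(\bar k-k)/D^2$. On the other hand, (14) gives $\Delta_0\le16\varepsilon^2/(\theta W)^2$. Dividing these estimates proves (16). ∎
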